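\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Recovering Utilities from Two Plays of a Mixed Nash Equilibrium\\ in Large Smoothed Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inferring utilities from equilibrium behavior is difficult when each game is seen only a few times. The players' mixed strategies cannot be estimated, many utilities may explain them, and the observer does not know which equilibrium was selected.

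We show that two plays overcome these obstacles in large smoothed games. Suppose $N$ players share a linear utility, each interacts with boundedly many others, and the observed features of each action carry a small independent perturbation. An adversary who sees the perturbations selects any Nash equilibrium in which a constant fraction of the players are expected to change action between plays. From two plays, one eigenvector computation recovers the utility, up to scale and sign, with error $O(N^{-1/2})$. The sign is also recovered unless the negated utility nearly explains the behavior too. Without the mixing assumption, two plays still yield a utility that approximately rationalizes the behavior. One play is not enough. For correlated equilibria, or without smoothing, no fixed number is enough: in a large collection of independently played games of fixed size, rationalizing to regret $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ plays of each.
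\end{abstract}

\section{Introduction}

Records of strategic behavior tend to be wide and short. We see many markets, inspections or encounters, each with its own circumstances, and we see each only a few times. To predict what the same agents will do elsewhere, we would like to learn what they value.

\citet{waugh} posed this as the inverse equilibrium problem. Players share a utility that is linear in known features, and the observer wants to recover it and to transfer behavior to new games from few observations. Because correlated behavior does not determine the utility, their method protects against all utilities at once. Its guarantees concern regret in the observed game. The utility estimate that it extracts from dual multipliers has no error bound, and transfer rests on an assumed relation between the two games.

Later work has followed three routes. The first computes some utility that is consistent with a given equilibrium \citep{kuleshov,goktas,feik}. The second estimates the set of all consistent utilities, for which \citet{barbara} give optimal rates in a repeatedly played bimatrix game. A consistent utility can still predict badly \citep{freihaut}, so the third route seeks identification by assuming entropy-regularized play. For example, \citet{liao} identify linear payoffs in zero-sum games under a rank condition on the equilibrium. Both of the cited sampling guarantees begin by estimating the strategies, and so need more plays of the same game as the target error falls.

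Econometricians have long studied data with few plays per market. They handle multiple equilibria through partial identification or covariates with large support \citep{tamer,bajari}, or through rank conditions on a finite mixture of equilibria \citep{aguirre}. Their models include payoff shocks that the observer cannot see. We keep the model of \citeauthor{waugh}, in which the features are observed, and ask for finite-sample, polynomial-time recovery under arbitrary equilibrium selection.

We show that for Nash equilibria of large smoothed graphical games, the number of plays needed is exactly two. A player who takes different actions in two plays of the same equilibrium must be indifferent between them. Pooling these indifferences gives a matrix that has the true utility in its kernel. Our main structural result says that, once the game is slightly perturbed, this matrix has at most one small eigenvalue \emph{simultaneously for every strategy profile in which enough players mix}. The rank condition thus becomes a theorem, with an explicit eigenvalue gap that no selection rule can close. The resulting estimator never solves a game or estimates a strategy. We know of no earlier guarantee of this kind from a bounded number of plays.

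The same argument covers a class of imperfect agents whose response function is unknown, using a number of plays logarithmic in the inverse accuracy. We also show that the two-play guarantee fails if we drop the second play, the independence of the players, or the perturbation. We first review the notions we need, then describe and analyze the estimator, and finish with the lower bounds.

\section{Game Theory Background}

We use linearly parameterized games \citep{waugh} together with an interaction graph \citep{kearns}. Vector norms are Euclidean and matrix norms are Frobenius. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

\begin{definition}
A \textbf{linearly parameterized graphical game} has $N$ players, placed on an undirected graph of maximum degree at most $d\ge1$. Player $i$ has an action set $A_i$ of size at most $n$, where $n\ge2$. At joint action $a$ it has \textbf{features} $\theta^i_a\in\R^K$, where $K\ge2$ and $\norm{\theta^i_a}\le1$. These depend only on the actions of $i$ and its neighbors. Its utility under \textbf{weights} $w$ is $w^\T\theta^i_a$.
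\end{definition}

A data set of many unrelated games with at most $d+1$ players each is a single graphical game, namely their disjoint union. One play of the union is one play of each small game. At the other extreme, $d=N-1$ allows any game.

A \textbf{behavior} $\sigma$ is a distribution over joint actions. Its \textbf{regret} is the average gain from the players' best modification functions,
\[
R(\sigma,w)=\frac1N\sum_{i}\;\max_{f_i:A_i\to A_i}\E_{a\sim\sigma}\left[w^\T\bigl(\theta^i_{f_i(a_i),a_{-i}}-\theta^i_a\bigr)\right].
\]
As a function of $w$, regret is nonnegative, convex, positively homogeneous and $2$-Lipschitz. A behavior with zero regret is a \textbf{correlated equilibrium}. If it is also a product $\sigma_1\times\dots\times\sigma_N$, it is a \textbf{Nash equilibrium}. Equilibria do not depend on the scale of the weights, so both the true weights $w^*$ and all estimates $\hat w$ are unit vectors. We say that $\hat w$ \textbf{rationalizes} $\sigma$ to regret $\varepsilon$ if $R(\sigma,\hat w)\le\varepsilon$.

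For a product behavior, let $\mu^i_x=\E_{a_{-i}\sim\sigma_{-i}}[\theta^i_{x,a_{-i}}]$ be the expected features of action $x$. The regret of player $i$ is then $\max_x w^\T\mu^i_x-\E_{x\sim\sigma_i}[w^\T\mu^i_x]$. The \textbf{switching rate}
\[
s(\sigma)=\frac1N\sum_i\Bigl(1-\sum_{x\in A_i}\sigma_i(x)^2\Bigr)
\]
is the expected fraction of players who act differently in two independent plays. It can be estimated directly from those two plays.

\section{Reward Recovery in Smoothed Games}

\subsection{Assumptions}

We work in the framework of smoothed analysis \citep{spielman}. Only one vector per action is perturbed, as if each driver's routes had slightly idiosyncratic lengths and tolls. The interactions between players remain arbitrary.

\begin{definition}
A game is \textbf{$\phi$-smoothed} if $\theta^i_a=\bar\theta^i_a+\xi^i_{a_i}$, where the base features $\bar\theta^i_a$ are fixed and the vectors $\xi^i_x$ are independent. Both have norm at most $1/2$. The orthogonal projection of each $\xi^i_x$ onto any two-dimensional subspace has density at most $\phi$.
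\end{definition}

For example, noise that is uniform on a ball of radius $\rho\le1/2$ has $\phi=K/(2\pi\rho^2)$. The norm bound forces $\phi\ge1$.

After the noise is drawn, an adversary who sees it chooses $w^*$ and $\sigma$, possibly at random. The observer sees the perturbed features and $M$ independent plays from $\sigma$. It need not know the base game or the noise distribution. Until Section~\ref{sec:lower}, $\sigma$ is a product behavior. The same $\sigma$ must govern all $M$ plays, but the rule that selects it is unrestricted.

\subsection{The Indifference Matrix}

The equality of payoffs across a mixed strategy is a classical basis for testing equilibrium play \citep{walker,chiappori}. We collect these equalities in one matrix.

\begin{definition}
The \textbf{indifference matrix} of a product behavior $\sigma$ is
\[
V(\sigma)=\frac1N\sum_i\Cov_{x\sim\sigma_i}(\mu^i_x).
\]
\end{definition}

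\begin{lemma}\label{lem:kernel}
For every unit vector $w$, we have $w^\T V(\sigma)w\le2R(\sigma,w)$.
\end{lemma}

At a Nash equilibrium, then, $w^*$ lies in the kernel of $V(\sigma)$. We must rule out a second direction that nearly does. This is delicate because $\sigma$ depends on the noise. Equilibrium probabilities adjust to cancel the noise exactly along $w^*$, and the adversary may search exponentially many equilibria, and a continuum of approximate ones, for a cancellation along some other direction.

Given a switching rate $\gamma\in(0,1]$, define
\begin{equation}\label{eq:params}
L=n^{\min\{d+1,\;2/\gamma\}},\qquad
\Lambda=\frac{\phi\,n^3d^2L}{\gamma},\qquad
\lambda=\frac{c_0\,\gamma}{(\Lambda\log\Lambda)^2},
\end{equation}
where $c_0\in(0,1)$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:gap}
Consider a $\phi$-smoothed game with $\gamma N\ge CK\log\Lambda$. With probability at least $1-2^{-\gamma N/2}$ over the noise, the second smallest eigenvalue of $V(\sigma)$ is at least $\lambda$ for every product behavior $\sigma$ with $s(\sigma)\ge\gamma$.
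\end{theorem}

The proof is in the Appendix, as are the others. It makes quantitative the dimension count behind genericity results such as that of \citet{harsanyi}, using the net and small-ball method familiar from random matrix theory. Each additional action in a player's support gives the adversary one free probability. Indifference along two directions imposes two constraints on that action's noise. Rare actions impose weak constraints, but they also offer little freedom. On a grid of width $\omega$, an action of probability $j\omega$ contributes a factor of order $\omega/j$ to the probability that all constraints hold. These factors sum over $j$ to order $\omega\log(1/\omega)$, which is small. We therefore need no lower bound on the positive probabilities in $\sigma$.

\subsection{Transfer of Behavior}

Once the weights are recovered, transfer needs no assumption that links the new game to the old one beyond the shared utility.

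\begin{lemma}\label{lem:transfer}
Suppose $\norm{\hat w-w^*}\le\varepsilon$, and consider any game with features of norm at most one. Every Nash or correlated equilibrium under $\hat w$ has regret at most $2\varepsilon$ under $w^*$. Further, let $\hat\sigma$ maximize entropy subject to $R(\hat\sigma,\hat w)\le2\varepsilon$. Its log-loss against any correlated equilibrium under $w^*$ is at most the largest entropy of a behavior with regret at most $4\varepsilon$ under $w^*$.
\end{lemma}

Up to the slack $4\varepsilon$, this is the guarantee of the maximum entropy correlated equilibrium with known utilities \citep{ortiz}.

\section{Estimation and Efficient Optimization}

Two plays tell us little about any single $\mu^i_x$. Substituting realized features for expected ones would bias the covariance by the variance of the neighbors' actions. The classical remedy for noisy regressors is to multiply two independent measurements \citep{reiersol}, and two plays supply exactly that. For plays $a$ and $a'$, let
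\[
r_i=\theta^i_{a'_i,a_{-i}}-\theta^i_{a_i,a_{-i}},\qquad
r'_i=\theta^i_{a'_i,a'_{-i}}-\theta^i_{a_i,a'_{-i}}.
\]
These are the regret features of the switch $a_i\to a'_i$, evaluated against the neighbors in each play.

\begin{lemma}\label{lem:unbiased}
If $a$ and $a'$ are independent plays of a product behavior, then $\E[r_i{r'_i}^\T]=2\Cov_{x\sim\sigma_i}(\mu^i_x)$.
\end{lemma}

Indifference cannot distinguish $w^*$ from $-w^*$. Algorithm~\ref{alg:main} picks the sign under which the observed actions do better than uniformly random ones. It uses $O(NMn)$ feature evaluations and one $K\times K$ eigenvector computation, and it has no tuning parameters.

\begin{algorithm}[h]
\caption{Spectral Rationalization}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} the features and $M\ge2$ plays, split into $\lfloor M/2\rfloor$ disjoint pairs $(a,a')$
\STATE $\hat V\leftarrow$ the average over pairs and players of $(r_i{r'_i}^\T+r'_ir_i^\T)/4$
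\STATE $\hat h\leftarrow$ the average over pairs and players of $\theta^i_a-|A_i|^{-1}\sum_{x\in A_i}\theta^i_{x,a_{-i}}$
\STATE $\hat w\leftarrow$ a unit eigenvector for the smallest eigenvalue of $\hat V$, signed so that $\hat h^\T\hat w\ge0$
\STATE {\bfseries return} $\hat w$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity}

\subsection{Two Plays}

Our main result allows the behavior to be an approximate equilibrium.

\begin{theorem}\label{thm:main}
Consider a $\phi$-smoothed game with $\gamma N\ge CK\log\Lambda$. Let the adversary choose $w^*$ and a product behavior $\sigma$ with $s(\sigma)\ge\gamma$. For $M\ge2$ and $\delta\in(0,1)$, put
\[
\varepsilon=C\left(\frac d\lambda\sqrt{\frac{\log(2/\delta)}{NM}}+\sqrt{\frac{R(\sigma,w^*)}{\lambda}}\right).
\]
With probability at least $1-\delta-2^{-\gamma N/2}$, the output of Algorithm~\ref{alg:main} satisfies
\[
\min_{\pm}\norm{\hat w\pm w^*}\le\varepsilon
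\qquad\text{and}\qquad
R(\sigma,\hat w)\le5n\varepsilon.
\]
On the same event, if $R(\sigma,-w^*)>4n\varepsilon$, then $\norm{\hat w-w^*}\le\varepsilon$.
\end{theorem}

When $n$, $d$, $\phi$ and $\gamma$ are fixed, $\lambda$ is a constant. Two plays of an exact equilibrium then give error $O(N^{-1/2})$, and the dimension $K$ enters only through $\phi$ and the required number of players. For a game with no graphical structure and fixed $\gamma$, the quantity $1/\lambda$ is polynomial in $N$, $n$ and $\phi$. Under the same hypotheses, polynomially many plays then suffice.

Some condition on the sign is unavoidable, since a fully mixed equilibrium under $w^*$ is also one under $-w^*$. Some mixing is also needed for identification, since a strict pure equilibrium is consistent with an open set of weights. Rationalization, however, needs neither condition.

\begin{corollary}\label{cor:rational}
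There is a polynomial $P=P(K,n^d,\phi,1/\varepsilon)$ with the following property for all $\varepsilon,\delta\in(0,1)$. In a $\phi$-smoothed game with $N\ge P\log(2/\delta)$, let the adversary choose $w^*$ and any product behavior with $R(\sigma,w^*)\le1/P$. From two plays, a polynomial-time algorithm finds a unit vector $\hat w$ with $R(\sigma,\hat w)\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Imperfect Agents}

Theorem~\ref{thm:main} tolerates arbitrary mistakes as long as their total regret is small. We can also handle large mistakes that follow a common rule, even if the rule is unknown. The following is the first-order condition of additive perturbed utility \citep{fudenberg}, with a regularity requirement.

\begin{property}[Common Response]\label{prop:response}
There is a function $g(t)=\sum_{j\ge1}\alpha_j(1-t)^j$, with all $|\alpha_j|\le B_0$, such that for each player $i$ the quantity ${w^*}^\T\mu^i_x-g(\sigma_i(x))$ is constant on the support of $\sigma_i$. Every action in a support has probability at least $p_0$.
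\end{property}

Nash equilibria correspond to $g=0$. Logit equilibria \citep{mckelvey} with precision $\beta$ correspond to $g(t)=\beta^{-1}\log t$, with $B_0=1/\beta$ and $p_0=e^{-2\beta}/n$.

\begin{theorem}\label{thm:response}
Let $\varepsilon,\delta\in(0,1)$ and $Z=K\Lambda(1+B_0)/(p_0\varepsilon)$. In a $\phi$-smoothed game with $N\ge Z^C\log(2/\delta)$, let the adversary choose $w^*$ and a product behavior that satisfies Property~\ref{prop:response} and $s(\sigma)\ge\gamma$. A polynomial-time algorithm that knows $\phi$, $\gamma$, $B_0$ and $p_0$, but not $g$, uses $O(p_0^{-1}\log Z)$ plays and achieves $\min_\pm\norm{\hat w\pm w^*}\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The following bounds apply to all estimators, including randomized and inefficient ones. First, the second play cannot be dropped.

\begin{theorem}\label{thm:one}
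For every even $N$ there is a smoothed game with $K=2$, $n=3$, $d=1$ and $\phi\le C$ with the following property. For any estimator that sees one play, there are weights $w^*$ and a rule for selecting exact Nash equilibria such that, with probability at least $1/2-e^{-cN}$,
\[
s(\sigma)\ge c,\qquad R(\sigma,\hat w)\ge c,\qquad\min_\pm\norm{\hat w\pm w^*}\ge c.
\]
\end{theorem}

Second, correlation or degeneracy creates an error floor that additional games cannot lower. Call an instance \textbf{separable} if it is a disjoint union of games with at most $d+1$ players each, and $\sigma$ plays these games independently.

\begin{theorem}\label{thm:floor}
Let $M\ge1$, and let $N$ be a multiple of six. Consider separable instances with $K=n=d=2$ in either of two settings:
\begin{enumerate}
\item[(a)] the game is smoothed with $\phi\le C$, and $\sigma$ is an exact correlated equilibrium;
\item[(b)] the game is not smoothed, and $\sigma$ is an exact Nash equilibrium.
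\end{enumerate}
For any estimator that sees $M$ plays, there are a game, weights and a selection rule for which $R(\sigma,\hat w)\ge c/M^2$ with probability at least $1/2-2e^{-cN}$.

Conversely, fix $K$, $n$, $d$ and $M$. For exact correlated equilibria of separable instances, smoothed or not, some estimator achieves $R(\sigma,\hat w)\le2n^2/M^2+o(1)$ with probability tending to one as $N\to\infty$.
\end{theorem}

For games of fixed size, rationalizing to regret $\varepsilon$ therefore takes $\Theta(\varepsilon^{-1/2})$ plays in either setting. The proof uses Chebyshev polynomials and moment matching, a standard method for estimation lower bounds \citep{lepski} that also governs learning from many short Bernoulli samples \citep{tian}.

\section{Conclusion}

In large smoothed games of bounded degree, two plays rationalize any Nash equilibrium. When enough players mix, they also identify the shared utility up to scale and, at worst, sign. Independence is what makes this possible, because two draws from a mixed strategy are best responses to the same belief. Correlated behavior gives no such equality, and rationalizing it needs a number of plays that grows with the accuracy.

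We have not optimized the polynomial factors, which are large, and we report no experiments. Our analysis does not cover player-specific weights, payoff shocks that the players share but the observer cannot see, or sequential games.

\begin{thebibliography}{99}
\bibitem[Aguirregabiria and Mira(2019)]{aguirre} V.~Aguirregabiria and P.~Mira. Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. \emph{Quantitative Economics}, 2019.
\bibitem[Bajari et~al.(2010)]{bajari} P.~Bajari, H.~Hong and S.~Ryan. Identification and estimation of a discrete game of complete information. \emph{Econometrica}, 2010.
\bibitem[Barbara et~al.(2026)]{barbara} A.~Barbara, R.~Poiani, M.~Bernasconi and A.~Celli. Optimal rates for feasible payoff set estimation in games. \emph{ICML}, 2026. arXiv:2602.04397.
\bibitem[Chiappori et~al.(2002)]{chiappori} P.-A.~Chiappori, S.~Levitt and T.~Groseclose. Testing mixed-strategy equilibria when players are heterogeneous: the case of penalty kicks in soccer. \emph{American Economic Review}, 2002.
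\bibitem[Feik et~al.(2026)]{feik} A.~Feik, P.~Pinson and D.~Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.
\bibitem[Freihaut and Ramponi(2025)]{freihaut} T.~Freihaut and G.~Ramponi. On feasible rewards in multi-agent inverse reinforcement learning. \emph{NeurIPS}, 2025.
\bibitem[Fudenberg et~al.(2015)]{fudenberg} D.~Fudenberg, R.~Iijima and T.~Strzalecki. Stochastic choice and revealed perturbed utility. \emph{Econometrica}, 2015.
\bibitem[Goktas et~al.(2024)]{goktas} D.~Goktas, A.~Greenwald, S.~Zhao, A.~Koppel and S.~Ganesh. Efficient inverse multiagent learning. \emph{ICLR}, 2024.
\bibitem[Gr\"unwald and Dawid(2004)]{grunwald} P.~Gr\"unwald and A.~P.~Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics}, 2004.
\bibitem[Harsanyi(1973)]{harsanyi} J.~Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{International Journal of Game Theory}, 1973.
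\bibitem[Kearns et~al.(2001)]{kearns} M.~Kearns, M.~Littman and S.~Singh. Graphical models for game theory. \emph{UAI}, 2001.
\bibitem[Kuleshov and Schrijvers(2015)]{kuleshov} V.~Kuleshov and O.~Schrijvers. Inverse game theory: learning utilities in succinct games. \emph{WINE}, 2015.
\bibitem[Lepski et~al.(1999)]{lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem[Liao et~al.(2026)]{liao} J.~Liao, Z.~Zhu, E.~Fang, Z.~Yang and V.~Tarokh. Decoding rewards in competitive games: inverse game theory with entropy regularization. arXiv:2601.12707, 2026.
\bibitem[McKelvey and Palfrey(1995)]{mckelvey} R.~McKelvey and T.~Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 1995.
\bibitem[Ortiz et~al.(2007)]{ortiz} L.~Ortiz, R.~Schapire and S.~Kakade. Maximum entropy correlated equilibria. \emph{AISTATS}, 2007.
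\bibitem[Reiers{\o}l(1941)]{reiersol} O.~Reiers{\o}l. Confluence analysis by means of lag moments and other methods of confluence analysis. \emph{Econometrica}, 1941.
\bibitem[Spielman and Teng(2004)]{spielman} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 2004.
\bibitem[Tamer(2003)]{tamer} E.~Tamer. Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies}, 2003.
\bibitem[Tian et~al.(2017)]{tian} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem[Walker and Wooders(2001)]{walker} M.~Walker and J.~Wooders. Minimax play at Wimbledon. \emph{American Economic Review}, 2001.
\bibitem[Waugh et~al.(2011)]{waugh} K.~Waugh, B.~D.~Ziebart and J.~A.~Bagnell. Computational rationalization: the inverse equilibrium problem. \emph{ICML}, 2011. arXiv:1103.5254; extended version arXiv:1308.3506.
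\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{The Indifference Matrix and Transfer}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix $i$. Let $z_x=w^\T\mu^i_x\in[-1,1]$ and $z_{\max}=\max_xz_x$. For $x\sim\sigma_i$,
\[
\Var(z_x)\le\E(z_{\max}-z_x)^2\le2\,\E(z_{\max}-z_x).
\]
Now average over $i$.
\end{proof}

We prove Theorem~\ref{thm:gap} in a more general form, which also serves Theorem~\ref{thm:response}. For an integer $D\ge0$, let $\psi(t)=\bigl((1-t)^j\bigr)_{j=1}^D$. For $w\in\R^K$ and $\alpha\in\R^D$, define the positive semidefinite quadratic form
\[
Q_\sigma(w,\alpha)=\frac1N\sum_i\Var_{x\sim\sigma_i}\bigl(w^\T\mu^i_x-\alpha^\T\psi(\sigma_i(x))\bigr).
\]
For $B\ge0$, and with $L$ as in \eqref{eq:params}, let
\[
\Lambda_{D,B}=\frac{\phi\,n^3(d+BD^{3/2})^2L}{\gamma},\qquad
\lambda_{D,B}=\frac{c_0\,\gamma}{(\Lambda_{D,B}\log\Lambda_{D,B})^2}.
\]
Note that $\Lambda_{D,B}\ge\Lambda\ge32$.

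\begin{lemma}\label{lem:rigid}
Consider a $\phi$-smoothed game with $\gamma N\ge C(K+D)\log\Lambda_{D,B}$. With probability at least $1-2^{-\gamma N/2}$,
\[
Q_\sigma(u,\alpha)+Q_\sigma(u',\alpha')\ge2\lambda_{D,B}
\]
for all product behaviors with $s(\sigma)\ge\gamma$, all orthonormal $u,u'\in\R^K$, and all $\alpha,\alpha'\in\R^D$ of norm at most $B$.
\end{lemma}

\begin{proof}
Let $H=4n(d+BD^{3/2})$ and $\omega=1/\lceil C_0\Lambda_{D,B}\log\Lambda_{D,B}\rceil$, where $C_0$ is a large absolute constant. Then $\omega\le\gamma/(4n)$. For small enough $c_0$, we also have $2\lambda_{D,B}\le\gamma H^2\omega^2/(2n)$. Suppose that some $\sigma,u,u',\alpha,\alpha'$ violate the claim. Let $U$ be the matrix with rows $u,u'$, and let $G$ be the matrix with rows $\alpha,\alpha'$.

\emph{Step 1: a violation gives many small vectors.} Choose a most likely action $o_i$ for each player, and call it the anchor. Let
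\[
S=\{(i,x):x\ne o_i,\ \sigma_i(x)\ge\omega\},\qquad m=|S|.
\]
A player who does not appear in $S$ switches with probability at most $2(1-\sigma_i(o_i))\le2n\omega\le\gamma/2$. Since $s(\sigma)\ge\gamma$, it follows that $m\ge\gamma N/2$. For $(i,x)\in S$, define
\[
y_{i,x}=U(\mu^i_x-\mu^i_{o_i})-G\bigl(\psi(\sigma_i(x))-\psi(\sigma_i(o_i))\bigr)\in\R^2.
\]
Because $\sigma_i(o_i)\ge1/n$, any numbers $z_x$ satisfy
\[
\Var_{x\sim\sigma_i}(z_x)=\frac12\sum_{x,x'}\sigma_i(x)\sigma_i(x')(z_x-z_{x'})^2\ge\frac1n\sum_{x\ne o_i}\sigma_i(x)(z_x-z_{o_i})^2.
\]
Applying this to both coordinates gives
\begin{equation}\label{eq:small}
\sum_{(i,x)\in S}\sigma_i(x)\norm{y_{i,x}}^2\le2nN\lambda_{D,B}\le mH^2\omega^2.
\end{equation}

\emph{Step 2: rounding.} Round each non-anchor probability down to a multiple of $\omega$, and give the remaining mass to the anchor. Call the result $\tilde\sigma$. On $S$ we have $\tilde\sigma_i(x)=j_{i,x}\omega$ for integers $1\le j_{i,x}\le1/\omega$. All other non-anchor probabilities vanish.

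A subset of a ball of radius $r$ in $\R^k$ contains a $t$-net of size at most $(1+2r/t)^k$. Fix in advance such an $\omega$-net of the $2\times K$ matrices with orthonormal rows, and such an $\omega B$-net of the $2\times D$ matrices with rows of norm at most $B$. The second net is a single point if $BD=0$. There are at most $(4/\omega)^{2(K+D)}$ pairs of net points. Let $\tilde U$ and $\tilde G$ be the points nearest to $U$ and $G$. Define $\tilde y_{i,x}$ as we defined $y_{i,x}$, but using $\tilde\sigma$, $\tilde U$ and $\tilde G$.

Rounding moves each strategy by at most $(n-1)\omega$ in total variation. The base features have norm at most $1/2$, so it moves each $\mu^i_x$ by at most $dn\omega$. Also, $\norm{\psi(t)-\psi(t')}\le\min\{\sqrt D,\,D^{3/2}|t-t'|\}$ on $[0,1]$. Replacing $U$, the expected features, $G$ and the arguments of $\psi$ in turn, we obtain
\[
\norm{y_{i,x}-\tilde y_{i,x}}\le2\omega+2dn\omega+\omega B\sqrt D+\sqrt2\,BD^{3/2}n\omega\le H\omega.
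\]
Since $j_{i,x}\omega\le\sigma_i(x)\le1$, inequality \eqref{eq:small} yields
\begin{equation}\label{eq:rounded}
\sum_{(i,x)\in S}j_{i,x}\,\omega\,\norm{\tilde y_{i,x}}^2\le4mH^2\omega^2.
\end{equation}

\emph{Step 3: the probability of one description.} A \emph{description} lists $S$, the integers $j_{i,x}$, the anchors of the players in $S$ and of their neighbors, and the net points $\tilde U,\tilde G$. It determines the rounded strategies of all these players. For a fixed description, therefore,
\[
\tilde y_{i,x}=\tilde U(\xi^i_x-\xi^i_{o_i})+b_{i,x},
\]
where $b_{i,x}$ does not depend on the noise. Condition on the noise at the anchors. The vectors $\tilde y_{i,x}$ are then independent, and each has density at most $\phi$ on $\R^2$. By Markov's inequality and a Gaussian integral, \eqref{eq:rounded} has probability at most
\[
e^m\prod_{(i,x)\in S}\phi\int_{\R^2}\exp\Bigl(-\frac{j_{i,x}\norm y^2}{4H^2\omega}\Bigr)\,dy
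=\prod_{(i,x)\in S}\frac{4\pi e\,\phi H^2\omega}{j_{i,x}}.
\]

\emph{Step 4: summing over descriptions.} Fix $m$ and the net points. Summing the last bound over the integers $j_{i,x}$ gives at most $[4\pi e\,\phi H^2\omega(1+\log(1/\omega))]^m$. There are at most $\binom{Nn}{m}\le(2en/\gamma)^m$ choices of $S$. There are at most $n^{\min\{(d+1)m,\,N\}}\le L^m$ choices of anchors, because $N\le2m/\gamma$. The product of these three bounds is
\[
\bigl[128\pi e^2\Lambda_{D,B}\,\omega\,(1+\log(1/\omega))\bigr]^m,
\]
which is at most $4^{-m}$ when $C_0$ is large. Hence a violation exists with probability at most
\[
(4/\omega)^{2(K+D)}\sum_{m\ge\gamma N/2}4^{-m}\le\frac43\,(4/\omega)^{2(K+D)}\,2^{-\gamma N}\le2^{-\gamma N/2}.
\]
The last step uses the assumed lower bound on $\gamma N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:rigid} with $D=B=0$ to orthonormal eigenvectors for the two smallest eigenvalues of $V(\sigma)$. These eigenvalues sum to at least $2\lambda$, so the larger is at least $\lambda$.
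\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The first claim holds because regret is $2$-Lipschitz in the weights. For the same reason, the convex set $\{\sigma:R(\sigma,\hat w)\le2\varepsilon\}$ contains every correlated equilibrium under $w^*$, and $R(\hat\sigma,w^*)\le4\varepsilon$. First-order optimality of $\hat\sigma$ gives $-\sum_a\sigma_a\log\hat\sigma_a\le-\sum_a\hat\sigma_a\log\hat\sigma_a$ for every $\sigma$ in this set \citep{grunwald}.
\end{proof}

\subsection*{Sample Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Condition on $a_i=x$ and $a'_i=x'$. The vectors $r_i$ and $r'_i$ are then independent, and both have mean $\mu^i_{x'}-\mu^i_x$. For independent $x,x'\sim\sigma_i$, the expected outer product of this difference with itself is twice the covariance.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix a game and a product behavior, and draw $J$ independent blocks of plays. Let $F$ be the average, over blocks and players $i$, of vectors of norm at most $b$. Suppose each depends only on the actions of $i$ and its neighbors in that block. With probability at least $1-\delta$,
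\[
\norm{F-\E F}\le Cbd\sqrt{\frac{\log(2/\delta)}{NJ}}.
\]
\end{lemma}

\begin{proof}
Treat the actions of one player in one block as a single variable. These $NJ$ variables are independent, and changing one moves $F$ by at most $2b(d+1)/(NJ)$. The Efron--Stein inequality, summed over coordinates, gives $\E\norm{F-\E F}^2\le2b^2(d+1)^2/(NJ)$. Now apply McDiarmid's inequality to $\norm{F-\E F}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on noise for which Theorem~\ref{thm:gap} holds, and on the adversary's choices. Write $V=V(\sigma)$, $h=\E\hat h$ and $\tau=R(\sigma,w^*)\le2$. By Lemmas~\ref{lem:unbiased} and~\ref{lem:conc}, with probability at least $1-\delta$ both $\norm{\hat V-V}$ and $\norm{\hat h-h}$ are at most
\[
\eta=Cd\sqrt{\log(2/\delta)/(NM)}.
\]
We take the constant in $\varepsilon$ large enough that $\eta,\tau\le\varepsilon$. If $\tau>\lambda/4$, then $\varepsilon\ge2$ and there is nothing to prove. Assume that $\tau\le\lambda/4$.

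Let $v$ be a unit eigenvector for the smallest eigenvalue $\nu$ of $V$. By Lemma~\ref{lem:kernel}, $\nu\le2\tau\le\lambda/2$. All other eigenvalues are at least $\lambda$, so
\[
\lambda\sin^2\angle(w^*,v)\le{w^*}^\T Vw^*\le2\tau.
\]
The smallest eigenvalue of $\hat V$ is within $\eta$ of $\nu$, so
\[
\frac\lambda2\sin\angle(\hat w,v)\le\norm{(V-\nu I)\hat w}\le2\eta.
\]
Unit vectors satisfy $\min_\pm\norm{u\pm v}\le\sqrt2\sin\angle(u,v)$. The triangle inequality now gives $\min_\pm\norm{\hat w\pm w^*}\le\varepsilon$.

If $\norm{\hat w-w^*}\le\varepsilon$, then $R(\sigma,\hat w)\le\tau+2\varepsilon\le3\varepsilon$ and we are done. Otherwise $\norm{\hat w+w^*}\le\varepsilon$. Since $\norm h\le2$ and $\hat h^\T\hat w\ge0$, we then have $h^\T w^*\le2\varepsilon+\eta$. Write $z^i_x={w^*}^\T\mu^i_x$, and let $\bar z^i$ be its uniform average over $A_i$. Then
\[
R(\sigma,-w^*)\le\frac1N\sum_i\bigl(\max_xz^i_x-\min_xz^i_x\bigr)\le\frac nN\sum_i\bigl(\max_xz^i_x-\bar z^i\bigr)=n(\tau+h^\T w^*)\le4n\varepsilon.
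\]
This proves the claim about the sign. It also gives $R(\sigma,\hat w)\le4n\varepsilon+2\varepsilon\le5n\varepsilon$.
\end{proof}

The next two proofs use the set $\mathcal W=\{w:\norm w\le1,\ \max_k|w_k|\ge K^{-1/2}\}$. It contains every unit vector and is a union of $2K$ convex sets. Normalizing one of its points scales that point by at most $\sqrt K$.

\begin{proof}[Proof of Corollary~\ref{cor:rational}]
Let $\gamma=\varepsilon/(100(d+1)\sqrt K)$. Since $L\le n^{d+1}$, both $\Lambda$ and $1/\lambda$ are bounded by polynomials in $K$, $n^d$, $\phi$ and $1/\varepsilon$. Let $\hat s$ be the fraction of players with $a_i\ne a'_i$, and let $t=\frac1N\sum_i(1-\sigma_i(a_i))$. Both have mean $s(\sigma)$. For large enough $P$, Hoeffding's inequality puts both within $\gamma$ of it with probability at least $1-\delta/2$.

If $\hat s\ge2\gamma$, run Algorithm~\ref{alg:main}. In this case $s(\sigma)\ge\gamma$. For large enough $P$, Theorem~\ref{thm:main} gives regret at most $\varepsilon$ outside an event of probability $\delta/2$.

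If $\hat s<2\gamma$, then $t\le4\gamma$. We minimize the regret $R(\mathbf 1_a,w)$ of the point mass at the first play, a convex suboptimality loss as in \citet{feik}, over $w\in\mathcal W$ to accuracy $\gamma$. Under a product behavior, the regret of player $i$ is $\max_x\E[w^\T(\theta^i_{x,a_{-i}}-\theta^i_a)]$. For $\norm w\le1$, the integrand lies in $[-2,2]$ and depends only on $i$ and its neighbors. Replacing $\sigma$ by $\mathbf 1_a$ thus changes this regret by at most $4\sum_j(1-\sigma_j(a_j))$, where $j$ ranges over those players. Hence
\[
|R(\mathbf 1_a,w)-R(\sigma,w)|\le4(d+1)t\le16(d+1)\gamma\qquad\text{for all }w\in\mathcal W.
\]
The normalized minimizer has regret at most $\sqrt K\,(1/P+33(d+1)\gamma)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Let $D=\lceil C_1p_0^{-1}\log Z\rceil$, $B=(1+B_0)\sqrt D$ and $B'=4B\sqrt K/\varepsilon$. Let $\alpha^*$ list the first $D$ coefficients of $g$, so that $\norm{\alpha^*}\le B$. On $[p_0,1]$ the rest of the series is at most $B_0e^{-p_0D}/p_0$ in absolute value. Therefore
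\[
Q_\sigma(w^*,\alpha^*)\le\tau:=(B_0e^{-p_0D}/p_0)^2\le Z^{2-2C_1}.
\]

We use two plays $a,a'$ and two further groups of $D$ plays. For a given player and group, let $\hat\psi_j(x)$ indicate that the player avoids $x$ in the first $j$ plays of the group. Its mean is $(1-\sigma_i(x))^j$. Append $\hat\psi(a_i)-\hat\psi(a'_i)$ to $r_i$ using the first group, and to $r'_i$ using the second. Given $a_i$ and $a'_i$, the two extended vectors are independent and have the same mean. As in Lemma~\ref{lem:unbiased}, the matrix $\hat V$ formed from them is unbiased for the matrix of $Q_\sigma$. By Lemma~\ref{lem:conc}, its error is at most $\eta=C(D+4)d\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta/2$. Projecting it onto the positive semidefinite cone does not increase this error.

Minimize the resulting convex quadratic form over $w\in\mathcal W$ and $\norm\alpha\le B$, to accuracy $\eta$. Divide both components of the solution by $\norm w$ to obtain $(\hat w,\hat\alpha)$. Then $\norm{\hat\alpha}\le B\sqrt K$ and
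\[
Q_\sigma(\hat w,\hat\alpha)\le\zeta:=K\bigl(\tau+3(1+B^2)\eta\bigr).
\]
Suppose that $\sin\angle(\hat w,w^*)\ge\varepsilon/2$, and put
\[
(u,\alpha)=\frac{(\hat w,\hat\alpha)-(\hat w^\T w^*)(w^*,\alpha^*)}{\sin\angle(\hat w,w^*)}.
\]
Then $u$ and $w^*$ are orthonormal, $\norm\alpha\le B'$, and $Q_\sigma(u,\alpha)\le16\zeta/\varepsilon^2$. On the event of Lemma~\ref{lem:rigid}, this forces $17\zeta/\varepsilon^2\ge2\lambda_{D,B'}$.

We have $\lambda_{D,B'}\ge(ZD)^{-C_2}$ for an absolute constant $C_2$ that does not depend on $C_1$. Also $D\le2C_1Z^2$ and $Z\ge32$. Choose $C_1$ so large that $17K\tau/\varepsilon^2<\lambda_{D,B'}$. Then choose the exponent in $N\ge Z^C\log(2/\delta)$ so large that $51K(1+B^2)\eta/\varepsilon^2<\lambda_{D,B'}$ and that Lemma~\ref{lem:rigid} applies with failure probability at most $\delta/2$. This gives a contradiction. Hence $\sin\angle(\hat w,w^*)<\varepsilon/2$, which proves the claim.
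\end{proof}

\subsection*{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $N/2$ copies of a two-player game with actions $x,y\in\mathbb Z_3$ and base features
\[
\bar\theta^1_{x,y}=\tfrac12\bigl(\mathbf 1[y=x],\,-\mathbf 1[y=x-1]\bigr),\qquad
\bar\theta^2_{x,y}=\tfrac12\bigl(\mathbf 1[y=x],\,0\bigr).
\]
The noise is uniform on a disc of small constant radius $\rho$. We compare the weights $w^{(r)}\propto(1,r-1)$ for $r\in\{2,3\}$.

\emph{Equilibria.} Ignore the noise at first. Up to scale, player 1 earns $1$ if $y=x$, earns $1-r$ if $y=x-1$, and earns $0$ otherwise. The three profiles $(x,x)$ are strict equilibria, and the uniform profile is an equilibrium. For each $x$ there is also a \emph{pair equilibrium} on $\{x,x+1\}$. In it, player 1 mixes equally and player 2 plays $x$ with probability $q=1/(1+r)$. Indeed, the actions $x,x+1,x+2$ then earn player 1 the amounts $q$, $1-rq=q$ and $(1-q)(1-r)<0$. They earn player 2 the amounts $\frac12$, $\frac12$ and $0$.

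In each of these seven equilibria, unused actions are strictly worse and the indifference equations are nonsingular. For the uniform profile, nonsingularity holds because both payoff matrices are circulant and invertible on the vectors that sum to zero. All seven equilibria therefore persist under small noise, with the same supports, and vary continuously.

\emph{Matching the law of one play.} Consider the two cells $(x,x+1)$ and $(x+1,x)$. Without noise, the corresponding pair equilibrium gives them masses $(\frac13,\frac16)$ when $r=2$ and $(\frac38,\frac18)$ when $r=3$. The uniform profile gives $(\frac19,\frac19)$, and the remaining equilibria give zero. Observe that
\[
12\,\bigl(\tfrac13,\tfrac16\bigr)=8\,\bigl(\tfrac38,\tfrac18\bigr)+9\,\bigl(\tfrac19,\tfrac19\bigr).
\]
Under $w^{(2)}$, select each pair equilibrium with probability $12/200$. Under $w^{(3)}$, select each with probability $8/200$, and the uniform profile with probability $9/200$. The off-diagonal masses then agree and total $0.09$. So far each diagonal cell has mass at most $0.18$. We select pure equilibria with the remaining probability, so as to raise every diagonal cell to $0.91/3$.

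With noise, keep probability $9/200$ on the fully mixed equilibrium under $w^{(3)}$. For each $x$, solve for the two pair probabilities that match the two cells. The vectors $(\frac13,\frac16)$ and $(\frac38,\frac18)$ are linearly independent, so for small $\rho$ the solution exists and is close to the one above. Equalize the diagonal as before, and select independently in each copy. The features and the single play now have the same joint law under both weights. Hence so does $\hat w$.

\emph{The error.} In a noiseless pair equilibrium, the expected features of player 1's two actions differ by $\frac12(2q-1,q)$. This is $e_2=(-1,1)/6$ for $r=2$, and $e_3=(-2,1)/8$ for $r=3$. These vectors are linearly independent, so every unit $\hat w$ has $\max_r|e_r^\T\hat w|\ge c_1$ for an absolute $c_1>0$. Choose $r$ such that $|e_r^\T\hat w|\ge c_1$ with probability at least $1/2$, and let $w^*=w^{(r)}$.

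For small $\rho$, the perturbed differences are within $c_1/2$ of $e_r$, and player 1 gives each of its two actions probability at least $1/3$. With probability at least $1-e^{-cN}$, at least a tenth of the copies play a pair equilibrium. When both events occur, $s(\sigma)\ge c$ and $\hat w^\T V(\sigma)\hat w\ge c$. Lemma~\ref{lem:kernel} gives the bound on regret. Finally, $V(\sigma)w^*=0$ and the eigenvalues of $V(\sigma)$ are at most one, so $\norm{\hat w\pm w^*}^2\ge\hat w^\T V(\sigma)\hat w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $T_M$ be the Chebyshev polynomial of degree $M$.

\emph{Setting (a).} Take $N/6$ three-player games of each type $b\in\{-1,1\}$, with actions in $\{0,1\}$ and base features
\[
\bar\theta^1_a=\tfrac{a_1}4\bigl(a_2-\tfrac12,\,-b\bigr),\qquad
\bar\theta^2_a=\bar\theta^3_a=\tfrac12\bigl(\mathbf 1[a_2=a_3],\,0\bigr).
\]
The noise is uniform on the disc of radius $1/80$. Let $\kappa=1/(10M^2)$ and $w^{(\pm1)}\propto(1,\pm\kappa)$. In behavior $\sigma_t$, player 1 plays $0$, while $a_2=a_3$ is a Bernoulli variable with mean $t$. Under either weight vector, players 2 and 3 lose by deviating. Under any weights $w$, player 1's gain from switching is
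\begin{equation}\label{eq:gain}
\tfrac14\bigl[(t-t_0)w_1-kw_2\bigr],
\qquad\text{where}\qquad
(t_0,k)=\bigl(\tfrac12,b\bigr)-4(\xi^1_1-\xi^1_0).
\end{equation}
Here $t_0\in[0.4,0.6]$ and $bk\in[0.9,1.1]$. Put $t^\pm=t_0\pm|k|\kappa\in[0.29,0.71]$. In a game of type $b$, the behavior $\sigma_t$ is a correlated equilibrium under $w^{(b)}$ when $t\le t^+$, and under $w^{(-b)}$ when $t\le t^-$. Note that $(t^+-t^-)/t^-\le1/M^2$.

Let $x_0,\dots,x_M$ be the images of the points $\cos(j\pi/M)$ under the increasing affine map from $[-1,1]$ onto $[0,t^-]$. Lagrange interpolation gives numbers $\ell_j$ such that $f(t^+)=\sum_j\ell_jf(x_j)$ for all polynomials $f$ of degree at most $M$. The sign of $\ell_j$ is $(-1)^j=T_M(\cos(j\pi/M))$, so
\[
\sum_j|\ell_j|=T_M(2t^+/t^--1)\le T_M(1+2/M^2)\le\cosh2<4.
\]
Let $\nu^-$ put mass $\ell_j$ on each $x_j$ with $\ell_j>0$. Let $\nu^+$ put mass $|\ell_j|$ on each other $x_j$, and mass one on $t^+$. Both have total mass $(1+\sum_j|\ell_j|)/2<5/2$. Normalize each, and then mix it equally with the point mass at zero. The resulting distributions have the same first $M$ moments. Moreover, $\nu^\pm$ is supported on $[0,t^\pm]$, and $\nu^+$ gives probability at least $1/5$ to each of $0$ and $t^+$.

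In each game of type $b$, independently draw $t$ from $\nu^+$ if $w^*=w^{(b)}$, and from $\nu^-$ otherwise. The probability of any $M$ plays is a polynomial of degree at most $M$ in $t$. Hence $\hat w$ has the same law under both weights. Choose $b$ such that $b\hat w_2\le0$ with probability at least $1/2$, and let $w^*=w^{(b)}$. With probability at least $1-2e^{-cN}$, at least a tenth of the games of type $b$ have $t=t^+$, and at least a tenth have $t=0$.

Suppose both events occur, and evaluate \eqref{eq:gain} at $\hat w$. If $\hat w_1\ge0$, the gain at $t=t^+$ is $\frac{|k|}4(\kappa\hat w_1+|\hat w_2|)\ge\kappa/5$. If $\hat w_1<0$, the gain at $t=0$ is $\frac14(t_0|\hat w_1|+|k||\hat w_2|)\ge1/10$. In both cases $R(\sigma,\hat w)\ge c/M^2$.

\emph{Setting (b).} Remove the noise, give players 2 and 3 zero features, and let player 3 always play $0$. Each equilibrium $\sigma_t$ used above is now a Nash equilibrium, and the argument is unchanged.

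\emph{The upper bound.} Let $f(z)=(1+T_M(1+2z))/(2M^2)$. On $[-1,0]$ we have $0\le f\le1/M^2$. For $z\ge0$ we have $f(z)\ge z$, because $T_M$ is convex on $[1,\infty)$ and $T_M'(1)=M^2$. For unit $w$ and $x,y\in A_i$, define
\[
z_{i,x,y}(w)=\tfrac12\,\E_{a\sim\sigma}\bigl[\mathbf 1[a_i=x]\,w^\T(\theta^i_{y,a_{-i}}-\theta^i_a)\bigr]\in[-1,1],
\qquad
\Psi(w)=\frac1N\sum_{i,x,y}f(z_{i,x,y}(w)).
\]
Then $R(\sigma,w)\le2\Psi(w)$. Since $\sigma$ is a correlated equilibrium, $\Psi(w^*)\le n^2/M^2$.

Replace each power $z^j$ in $\Psi$ by the product of the single-play estimates of $z$ from $j$ different plays. This gives an unbiased estimate $\hat\Psi$, which is a polynomial in $w$ of degree at most $M$. Each of its finitely many coefficients is $1/N$ times a sum of independent bounded terms, one for each small game. Hence $\hat\Psi-\Psi\to0$ in probability, uniformly on the unit sphere. A minimizer $\hat w$ of $\hat\Psi$ on the sphere therefore satisfies $R(\sigma,\hat w)\le2\Psi(w^*)+o(1)\le2n^2/M^2+o(1)$.
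\end{proof}

\end{document}
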